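\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\KK}{\mathbb K}
\newcommand{\NN}{\mathbb N}
\newcommand{\MM}{\mathbb M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
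\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\sH}{\mathscr H}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bH}{\mathbf H}
\newcommand{\bK}{\mathbf K}
\newcommand{\bN}{\mathbf N}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf Stochastic Optimal Control Problems with\\ Operator Coefficients:
The Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} A maximum principle of Pontryagin type is proved for
controlled stochastic differential equations whose coefficients are nonlinear
operators on spaces of random variables, local in time but not in the sample
point. The control sets are arbitrary, the diffusion is controlled, and finitely
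many constraints are allowed. The coefficients are assumed to be Lipschitz on
$L^p$ and twice differentiable along the optimal state, with first derivatives
bounded on $L^2$ and second derivatives bounded on $L^q$, where $2\le q<p$ or
$q=p=2$. The place of Peng's second order adjoint process is taken by the
diagonals in time of the second variation. Diagonals always exist, one Lagrange
multiplier serves for all of them, and the resulting family of inequalities is
equivalent to stationarity under spike variations. For smooth conditional
mean-field systems with finitely many control-independent observations of
Brownian type, which may be noisy, delayed and correlated, the diagonal is unique
and is computed. Examples show that in general no single adjoint process can
replace the family, and that the principle can fail for a linear state equation
whose operators are bounded only on $L^2$.

\medskip

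\noindent{\bf Keywords:} stochastic differential equation with operator
coefficients, maximum principle, nonconvex control domain, second order adjoint
process, conditional mean-field control.

\medskip

\noindent{\bf AMS Mathematics Subject Classification.} 93E20, 49K45, 49N80, 60H10.

\section{Introduction}

Since the work of Peng \cite{Peng}, it has been understood that the maximum
principle for a controlled diffusion with a nonconvex control domain involves a
second order adjoint process. The reason is that changing the control on a set of
times of measure $\e$ moves the state by $\sqrt\e$. For mean-field systems, this
process has been identified one model at a time. We look for a principle that
does not depend on the form of the interaction.

\medskip

The coefficients of a mean-field problem may contain terms such as
\begin{equation}\label{terms}
\bar A(s)\E[\widetilde A(s)X(s)],\qquad
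\phi\big(X(s),\E[\psi(X(s),u(s))\,|\,\cG_s]\big),\qquad
\phi\big(X(s),\mu_1(s),\dots,\mu_m(s)\big),
\end{equation}
where $X(\cdot)$ is the state, $u(\cdot)$ is the control, and the $\mu_i(s)$ are
conditional laws of $(X(s),u(s))$ given different $\sigma$-fields. The value of
such a term at one sample point depends on the state at other sample points. Wei,
Yong and Yu \cite{WYY} proposed to treat interactions of this kind as operators on
spaces of random variables. They studied linear quadratic (LQ, for short) problems
without control constraints, for which a first order adjoint equation is enough.

\medskip

A simple example shows the obstacle at the second order. Let $dX=u\,dW$, $X(0)=0$,
and let the cost be $\E\big|\E[X(T)|\cG]\big|^2$. Replace the control $0$ by $1$
on a set $E$ of times, of Lebesgue measure $|E|$. The cost increases by $|E|$ if
$\cG$ contains all information, and does not change if $\cG$ is trivial. For other
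$\sigma$-fields, the increase divided by $|E|$ may have no limit as $E$ shrinks to
a point (Example \ref{ex1}). In Peng's theorem, that limit is what the second
order adjoint process represents.

\medskip

We now describe the setting. Let $(\Omega,\cF,\PP)$ be the Wiener space of a
$d$-dimensional Brownian motion $W(\cdot)$ on $[0,T]$, with augmented natural
filtration $\mathbb F=\{\cF_s\}$. We write $L^\rho_s$ for the space of
$\cF_s$-measurable random vectors (or matrices) $\xi$ with
$\|\xi\|_\rho=(\E|\xi|^\rho)^{1/\rho}<\infty$, and
$\langle\xi,\eta\rangle=\E[\xi\cdot\eta]$. Fix $p\ge2$, $t\in[0,T)$ and an
$\R^n$-valued $x\in L^p_t$. The state equation is
\begin{equation}\label{state}
dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,dW(s),\quad s\in[t,T],\qquad X(t)=x.
\end{equation}
Here $u(s)$ belongs to an arbitrary set $U_s$, and for $v\in U_s$ the maps
$b(s,\cdot\,,v)$ and $\sigma(s,\cdot\,,v)$ send $\R^n$-valued elements of $L^p_s$
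to $\R^n$-valued and $\R^{n\times d}$-valued elements of $L^p_s$. Typically $U_s$
is a set of random variables, described by restrictions on their values, their
laws, or the information that they use. Of the set $\cU$ of {\it admissible
controls} we ask only that it be stable under switching: if $u,u'\in\cU$ and
$E\subseteq[t,T]$ is a Borel set, then the control equal to $u$ on $E$ and to $u'$
elsewhere is in $\cU$. Given real functionals $f_i(s,\cdot\,,v)$ on $L^p_s$ and
$g_i$ on $L^p_T$, let
\begin{equation}\label{cost}
J_i(u)=g_i(X(T))+\int_t^Tf_i(s,X(s),u(s))\,ds,\qquad 0\le i\le k.
\end{equation}
Let $C\subseteq\R^k$ be convex. The case $k=0$, with no constraint, is included.

\medskip

\noindent{\bf Problem (OC).} Minimize $J_0(u)$ over all $u\in\cU$ with
$(J_1(u),\dots,J_k(u))\in C$.

\medskip

There is a large literature on special cases. For convex control domains, see
\cite{AD,ABC,CD}. For nonconvex domains, Buckdahn, Djehiche and Li \cite{BDL}
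treated dependence on the mean, and Buckdahn, Li and Ma \cite{BLM} dependence on
the law. Spille and Stannat introduced a third adjoint equation, posed on a product
space \cite{SS1}, and used it for conditional laws given a common noise
\cite{SS2}. These are the results closest to ours. A partially observed model with
a control-dependent observation, which we do not cover, is studied in \cite{LLM}.
For LQ problems with operator coefficients, Wei and Yong \cite{WY} point out that
It\^o's formula for quadratic forms fails. They describe the second order effect of
the diffusion by a separate operator, and their Riccati equation uses a prescribed
diffusion weight subject to compatibility conditions. To our knowledge, no maximum
principle with nonconvex control sets is available for operator coefficients, even
in the LQ case.

\medskip

The contributions of this paper are as follows. They are obtained under the
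Lipschitz and differentiability hypotheses (H1)--(H2) of Section 2. Firstly, an
optimal control of Problem (OC) satisfies
\begin{equation}\label{introMP}
\delta\cH(s)+\tfrac12\,\cN(s)\big(\delta\sigma(s),\delta\sigma(s)\big)\ge0,
\qquad\hbox{a.e. }s,
\end{equation}
where $\delta\cH$ and $\delta\sigma$ are the changes of the Hamiltonian and of the
diffusion caused by another control, and $\cN(\cdot)$ is any {\it diagonal} of the
second variation (Theorem \ref{main}). No compatibility condition is needed. If the
control acts pointwise, the inequality also holds pointwise with a matrix-valued
process, as in \cite{Peng} (Corollary \ref{pointwise}). Secondly, the family
\eqref{introMP} is equivalent to stationarity under spike variations (Theorem
\ref{converse}). Thirdly, for smooth interactions through conditional laws given
finitely many control-independent observations of the form \eqref{obs}, there is
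only one diagonal, and we give a formula for it (Theorem \ref{explicit}). This
allows random coefficients, the law of the control, correlated common noises, and
noisy or delayed observations. Fourthly, two examples show that the family cannot
in general be reduced to one inequality of the same form, and that boundedness on
$L^2$ alone, as assumed in \cite{WYY}, is not sufficient for nonquadratic costs.

\medskip

Several tools come from elsewhere. Defining the second order adjoint as a bilinear
form follows the infinite-dimensional theory \cite{DM,FHT,LZ}, where the
coefficients act pointwise in $\omega$. Exact formulas for the increment of the
cost were used in \cite{MY}. Our diagonals are a version of the diagonal processes
of Kadison and Singer \cite{KS}, who found that these need not be unique; a related
obstruction for operator martingales is due to Journ\'e and Meyer \cite{JM}. The
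treatment of constraints by the theorems of Lyapunov and Brouwer goes back to
deterministic control \cite{Halkin}.

\medskip

Section 2 contains the hypotheses and basic estimates. The maximum principle and
its converse are proved in Section 3. Section 4 deals with conditional mean-field
problems, Section 5 gives the two examples, and Section 6 concludes.

\section{Preliminaries}

\subsection{The state equation and the cost functionals}

Throughout, $p$ and $q$ are exponents such that
\begin{equation}\label{pq}
2\le q<p<\infty\qquad\hbox{or}\qquad q=p=2.
\end{equation}
As in \cite{WYY}, all time-dependent operators and functionals are assumed to be
strongly progressively measurable. That is, along progressively measurable
processes and admissible controls, they produce progressively measurable processes
or Borel functions of time. Sets of times are Borel sets, and $K$ denotes a generic
constant.

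\medskip

{\bf(H1)} For each $u\in\cU$ there is $L>0$ such that, for $\varphi=b,\sigma$, all
$s$, and all $\xi,\xi'\in L^p_s$,
$$\|\varphi(s,\xi,u(s))-\varphi(s,\xi',u(s))\|_p\le L\|\xi-\xi'\|_p,\qquad
\int_t^T\|\varphi(s,0,u(s))\|_p^2\,ds<\infty.$$
The functions $f_i(\cdot\,,0,u(\cdot))$ are integrable. On each ball of $L^p$, $g_i$
is Lipschitz, and $f_i(s,\cdot\,,u(s))$ is Lipschitz with a constant that is square
integrable in $s$.

\begin{definition}
A map $\varphi$ on $L^p_s$, with values in $L^2_s$ or in $\R$, is {\it twice
differentiable at $\xi$ with bound $L$} if there are a linear map $\varphi'$ on
$L^2_s$ and a symmetric bilinear map $\varphi''$ on $L^q_s$, both of norm at most
$L$, such that the norm of
$$\varphi(\xi+\eta)-\varphi(\xi)-\varphi'\eta-\tfrac12\varphi''(\eta,\eta)$$
is at most $L\|\eta\|_p^2$ for $\|\eta\|_p\le1$, and is $o(\|\eta\|_p^2)$ as
$\|\eta\|_p\to0$.
\end{definition}

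The next hypothesis concerns only a given control $\bar u\in\cU$ and its state
$\bar X$.

\medskip

{\bf(H2)} The maps $b(s,\cdot\,,\bar u(s))$ and $\sigma(s,\cdot\,,\bar u(s))$ are
twice differentiable at $\bar X(s)$ with a bound independent of $s$. The functionals
$f_i(s,\cdot\,,\bar u(s))$ are twice differentiable at $\bar X(s)$ with a bound that
is square integrable in $s$, and the $g_i$ are twice differentiable at $\bar X(T)$.

\medskip

We denote the first derivatives of $b$ and $\sigma$ by $\cA(s)$ and $\cC(s)$. For
$u\in\cU$ and any coefficient $\varphi$, put
$$\delta\varphi^u(s)=\varphi(s,\bar X(s),u(s))-\varphi(s,\bar X(s),\bar u(s)).$$
The {\it spike variation} $u^E$ equals $u$ on $E$ and $\bar u$ elsewhere, and its
state is denoted by $X_E$. We call $u$ {\it moderate} if
$\|\delta b^u(s)\|_p+\|\delta\sigma^u(s)\|_p$ is bounded in $s$. For any $u$, the
interval $[t,T]$ is a countable disjoint union of sets $B$ for which $u^B$ is
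moderate.

\begin{proposition}\label{estimates}
Let {\rm(H1)} hold.

{\rm(i)} For each $u\in\cU$, equation \eqref{state} has a unique continuous adapted
solution with $\E\sup_s|X(s)|^p<\infty$.

{\rm(ii)} If $u$ is moderate, then
$\sup_s\|X_E(s)-X_{E'}(s)\|_p\le K|E\triangle E'|^{1/2}$, and $E\mapsto J_i(u^E)$
is continuous for the distance $|E\triangle E'|$.

{\rm(iii)} If {\rm(H2)} also holds and $2\le\rho\le p$, then the equation
$d\eta=(\cA\eta+\alpha)ds+(\cC\eta+\gamma)dW$ is uniquely solvable, and
\begin{equation}\label{linest}
\sup_s\|\eta(s)\|_\rho\le K\Big[\|\eta(t)\|_\rho+\int_t^T\|\alpha(s)\|_\rho\,ds
+\Big(\int_t^T\|\gamma(s)\|_\rho^2\,ds\Big)^{1/2}\Big]
\end{equation}
whenever the right-hand side is finite.
\end{proposition}

\begin{proof}
For $\rho\ge2$, the inequalities of Minkowski and Burkholder--Davis--Gundy give
\begin{equation}\label{BDG}
\Big\|\sup_{r\le s}\Big|\int_t^r\alpha\,d\tau+\int_t^r\gamma\,dW\Big|\Big\|_\rho
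\le\int_t^s\|\alpha\|_\rho\,d\tau+K\Big(\int_t^s\|\gamma\|_\rho^2\,d\tau\Big)^{1/2}.
\end{equation}
Part (i) follows by Picard iteration. For (ii), note that for $\varphi=b,\sigma$,
$$\|\varphi(s,X_{E'},u^E)-\varphi(s,X_{E'},u^{E'})\|_p\le
\one_{E\triangle E'}(s)\big(\|\delta\varphi^u(s)\|_p+K\|X_{E'}(s)-\bar X(s)\|_p\big).$$
Apply \eqref{BDG} and Gronwall's inequality, first with $E'=\emptyset$ and then in
general. This gives the estimate for the states, and hence
$|J_i(u^E)-J_i(u^{E'})|\le K|E\triangle E'|^{1/2}+\int_{E\triangle E'}|\delta f_i^u|\,ds$.
For (iii), $\cA(s)\eta$ and $\cC(s)\eta$ are $L^2$-limits of difference quotients
when $\eta\in L^p_s$. By (H1) and Fatou's lemma, these operators are bounded on
$L^p_s$, uniformly in $s$. By the Riesz--Thorin theorem the same holds on
$L^\rho_s$, and \eqref{BDG} applies again.
\end{proof}

\subsection{Motivating cases}\label{cases}

In the following cases we take for granted the integrability at $\xi=0$ that (H1)
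requires.

\medskip

$\bullet$ {\it LQ problems with operator coefficients} \cite{WYY}. Here $b,\sigma$
are affine and $f_i,g_i$ are quadratic in $(\xi,v)$. If the operator norms are
bounded in $s$, and the controls and nonhomogeneous terms are square integrable,
then (H1)--(H2) hold with $q=p=2$. The sets $U_s\subseteq L^2_s$ are arbitrary.

\medskip

$\bullet$ {\it Classical coefficients.} Let
$\varphi(s,\xi,v)(\omega)=\phi(s,\omega,\xi(\omega),v(\omega))$, where $\phi$ is of
class $C^2$ in the state variable with bounded first and second derivatives. The
Taylor remainder is at most $|\eta|^2w$, where $w$ is bounded and tends to $0$ in
probability with $\eta$. By H\"older's inequality, the hypotheses hold with $q=4$
and any $p>4$.

\medskip

$\bullet$ {\it Conditional mean-field coefficients.} Let
\begin{equation}\label{MKV}
\varphi(s,\xi,v)(\omega)=\phi\big(s,\omega,\xi(\omega),v(\omega),
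\mu_1(\omega),\dots,\mu_m(\omega)\big),
\end{equation}
where $v\in L^2_s$ and $\mu_i$ is the conditional law of $(\xi,v)$ given an arbitrary
$\sigma$-field $\cG^i_s\subseteq\cF_s$. Suppose that the first and second order
derivatives of $\phi$ in the state and measure variables, in the sense of Lions (see
\cite[Chapter 5]{CD}), are bounded and Lipschitz. For fixed $\omega$, the chain rule
shows that $\theta\mapsto\varphi(s,\xi+\theta\eta,v)(\omega)$ has first and second
derivatives bounded by $Kz_1$ and $Kz_2$, and that the second is $Kz_3$-Lipschitz,
where $z_j=|\eta|^j+\sum_i\E[|\eta|^{j\vee2}|\cG^i_s]^{j/(j\vee2)}$. So the remainder
has $L^2$-norm at most $K\|\eta\|_6^3$, and the hypotheses hold with $q=4$, $p=6$.

\medskip

In the last two cases, $f_i$ and $g_i$ may be expectations of expressions of the
same kind.

\subsection{The adjoint equation and the second variation}

Let (H1)--(H2) hold. For $\lambda\in\R^{1+k}$, write $f=\sum_i\lambda_if_i$,
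$g=\sum_i\lambda_ig_i$ and $J=\sum_i\lambda_iJ_i$. We identify $f'(s)$ and $g'$ with
elements of $L^2_s$ and $L^2_T$. The backward equation
\begin{equation}\label{adjoint}
dY(s)=-\big(\cA(s)^*Y(s)+\cC(s)^*Z(s)+f'(s)\big)ds+Z(s)\,dW(s),\qquad Y(T)=g',
\end{equation}
has a unique adapted solution with $\E\big[\sup_s|Y|^2+\int_t^T|Z|^2ds\big]<\infty$.
This is proved in \cite[Section 2.3]{WYY} for $d=1$, by a contraction argument that
does not depend on $d$. Define the {\it Hamiltonian} and its second derivative by
\begin{align*}
\cH(s,\xi,v)&=\langle Y(s),b(s,\xi,v)\rangle+\langle Z(s),\sigma(s,\xi,v)\rangle
+f(s,\xi,v),\\
\cQ(s)&=\langle Y(s),b''(s)\rangle+\langle Z(s),\sigma''(s)\rangle+f''(s).
\end{align*}
Thus $\cQ(s)$ is a bilinear form on $L^q_s$ whose norm is square integrable in $s$.

Let $\sH$ be the space of progressively measurable $\R^{n\times d}$-valued processes
with $\|h\|^2=\int_t^T\|h(s)\|_q^2\,ds<\infty$. For $h\in\sH$, let $\eta^h$ solve
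\begin{equation}\label{var}
d\eta^h=\cA\eta^h\,ds+(\cC\eta^h+h)\,dW,\qquad\eta^h(t)=0.
\end{equation}
The {\it second variation} is
\begin{equation}\label{K}
\KK(h,h')=g''\big(\eta^h(T),\eta^{h'}(T)\big)
+\int_t^T\cQ(s)\big(\eta^h(s),\eta^{h'}(s)\big)\,ds.
\end{equation}
By \eqref{linest}, it is a bounded symmetric bilinear form on $\sH$. It does not
involve any control other than $\bar u$. Note that $Y$, $Z$, $\cH$ and $\KK$ depend
linearly on $\lambda$.

\section{Diagonals and the Maximum Principle}

\subsection{Diagonals of a bilinear form}

A {\it partition} is a countable family of disjoint sets of positive measure, called
cells, that cover $[t,T]$ up to a null set. Partitions are directed by refinement.
For a bounded symmetric bilinear form $\KK$ on $\sH$ and a partition $\pi$, let
$$\KK_\pi(h,h')=\sum_{I\in\pi}\KK(\one_Ih,\one_Ih').$$
Since $\sum_I\|\one_Ih\|^2=\|h\|^2$, the Cauchy--Schwarz inequality gives
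$\|\KK_\pi\|\le\|\KK\|$.

\begin{definition}
A {\it diagonal} of $\KK$ is a cluster point of the net $\{\KK_\pi\}$ for pointwise
convergence on $\sH\times\sH$. The same definition applies to forms with values in
$\R^{1+k}$.
\end{definition}

We shall use the following {\it exhaustion principle}. Suppose that every subset of
$B$ of positive measure contains a set of positive measure with a certain property.
Then every partition has a refinement in which $B$ is, up to a null set, a union of
cells with that property. To see this, take a maximal disjoint family of such sets
in $B\cap I$ for each cell $I$.

\begin{lemma}\label{diag}
Let $\KK$ be a bounded symmetric bilinear form on $\sH$.

{\rm(i)} $\KK$ has a diagonal. Every diagonal has the form
\begin{equation}\label{density}
\NN(h,h')=\int_t^T\cN(s)(h(s),h'(s))\,ds,
\end{equation}
where $\cN(s)$ is a symmetric bilinear form on $L^q_s$ of norm at most $\|\KK\|$.

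{\rm(ii)} For $h\in\sH$ and $\phi\in L^1(t,T)$, the following are equivalent.

\quad{\rm(a)} For every diagonal, $\phi(s)+\cN(s)(h(s),h(s))\ge0$ for a.e.\ $s$.

\quad{\rm(b)} For every $\e>0$ there is a partition such that each subset $E$ of a
cell satisfies
\begin{equation}\label{good}
\int_E\phi\,ds+\KK(\one_Eh,\one_Eh)\ge-\e|E|.
\end{equation}
\end{lemma}

\begin{proof}
(i) A cluster point $\NN$ exists by Tychonoff's theorem. It is symmetric and
bilinear, with $\|\NN\|\le\|\KK\|$. If $\pi$ refines $\{B,B^c\}$, then
$\KK_\pi(\one_Bh,\one_{B^c}h')=0$. Hence $\NN(\one_Bh,h')=\NN(\one_Bh,\one_Bh')$.

For $h\in L^2(t,T;L^q_T)$, not necessarily adapted, let $\hat h\in\sH$ be given by
$\hat h(s)=\E[h(s)|\cF_s]$. For $\xi,\xi'\in L^q_T$, the set function
$B\mapsto\NN(\one_B\hat\xi,\hat\xi')$ is a signed measure bounded by
$\|\KK\|\|\xi\|_q\|\xi'\|_q|B|$. Let $\cN(s)(\xi,\xi')$ be its density, for
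$\xi,\xi'$ in a countable dense rational subspace. Outside one null set of times, this
is symmetric, rationally bilinear and bounded by $\|\KK\|\|\xi\|_q\|\xi'\|_q$, so it
extends to $L^q_T$. The identity
$\NN(\hat h,\hat h')=\int\cN(s)(h(s),h'(s))ds$ holds for simple functions with values
in that subspace, and by density for all $h,h'$. For adapted processes it is
\eqref{density}.

(ii) Assume (b), and fix $B$ and $\e$. Summing \eqref{good} over the cells in $B$
gives $\int_B\phi+\KK_\pi(\one_Bh,\one_Bh)\ge-\e|B|$ for all sufficiently fine $\pi$.
The same inequality then holds for every diagonal. As $B$ and $\e$ are arbitrary, (a)
follows.

Assume (a), and fix $\e$. Call a set good if all of its subsets satisfy
\eqref{good}. Take a maximal disjoint family of good sets of positive measure, and
let $B$ be the complement of their union. Every subset of $B$ of positive measure
contains a set that violates \eqref{good}, and such a set has positive measure. By
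exhaustion, every partition has a refinement $\pi$ with
$\int_B\phi+\KK_\pi(\one_Bh,\one_Bh)\le-\e|B|$. By compactness, some diagonal
satisfies this inequality too. Then (a) forces $|B|=0$, which proves (b).
\end{proof}

From now on we also call the process $\cN(\cdot)$ a diagonal.

\subsection{The maximum principle}

Here is the main result of the paper.

\begin{theorem}\label{main}
Let $\bar u$ be optimal for Problem {\rm(OC)}, and let \eqref{pq} and
{\rm(H1)--(H2)} hold. Then there is a nonzero $\lambda\in\R^{1+k}$ with
\begin{equation}\label{transv}
\lambda_0\ge0,\qquad\sum_{i=1}^k\lambda_i\big(c_i-J_i(\bar u)\big)\le0
\quad\hbox{for all }c\in C,
\end{equation}
such that for every diagonal $\cN(\cdot)$ of the second variation \eqref{K} and every
$u\in\cU$,
\begin{equation}\label{MP}
\cH(s,\bar X(s),u(s))-\cH(s,\bar X(s),\bar u(s))
+\tfrac12\,\cN(s)\big(\delta\sigma^u(s),\delta\sigma^u(s)\big)\ge0,
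\qquad\hbox{a.e. }s\in[t,T].
\end{equation}
If $k=0$, one can take $\lambda_0=1$.
\end{theorem}

The proof needs two preparations. The first is an expansion of the cost that is
valid for arbitrary sets of times.

\begin{proposition}\label{expansion}
Let \eqref{pq} and {\rm(H1)--(H2)} hold. Let $u$ be moderate and $h=\delta\sigma^u$.
Then, for any $\lambda$,
\begin{equation}\label{exp}
J(u^E)-J(\bar u)=\int_E\delta\cH^u(s)\,ds+\tfrac12\KK(\one_Eh,\one_Eh)+o(|E|),
\end{equation}
uniformly over the sets $E$ as $|E|\to0$.
\end{proposition}

\begin{proof}
It suffices to argue along an arbitrary sequence of sets with $\e=|E|\to0$. Put
$\Delta=X_E-\bar X$ and $\eta=\eta^{\one_Eh}$. By Proposition \ref{estimates},
$\sup_s(\|\Delta\|_p+\|\eta\|_p)\le K\sqrt\e$. For $\varphi=b,\sigma$, (H1)--(H2) give
$$\varphi(s,X_E,u^E)-\varphi(s,\bar X,\bar u)
=\varphi'\Delta+\one_E\delta\varphi^u+r_\varphi,\qquad
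\|r_\varphi(s)\|_2\le K\e+K\sqrt\e\,\one_E(s).$$
So \eqref{linest}, with $\alpha=\one_E\delta b^u+r_b$ and $\gamma=r_\sigma$, yields
$\sup_s\|\Delta-\eta\|_2\le K\e$. Interpolating between $L^2$ and $L^p$ and using
\eqref{pq}, we obtain
\begin{equation}\label{close}
\sup_s\|\Delta(s)-\eta(s)\|_q=o(\sqrt\e).
\end{equation}

Let $\cH'=\cA^*Y+\cC^*Z+f'$, the derivative of $\cH(s,\cdot\,,\bar u(s))$ at
$\bar X(s)$. It\^o's formula for $Y\cdot\Delta$ gives the exact identity
\begin{align*}
J(u^E)-J(\bar u)={}&\int_E\big[\cH(s,X_E,u)-\cH(s,X_E,\bar u)\big]ds\\
&+g(X_E(T))-g(\bar X(T))-\langle g',\Delta(T)\rangle\\
&+\int_t^T\big[\cH(s,X_E,\bar u)-\cH(s,\bar X,\bar u)
-\langle\cH',\Delta\rangle\big]ds.
\end{align*}
On a ball of $L^p$, the maps $\cH(s,\cdot\,,u(s))$ and $\cH(s,\cdot\,,\bar u(s))$ have
a Lipschitz constant $\ell(s)$ with $\ell\in L^2(t,T)$. Hence the first line differs
from $\int_E\delta\cH^u\,ds$ by at most
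$$K\sqrt\e\int_E\ell\,ds\le K\e\Big(\int_E\ell^2\,ds\Big)^{1/2}=o(\e).$$
By (H2) and dominated convergence, the sum of the other two lines is
$$\tfrac12g''(\Delta(T),\Delta(T))+\tfrac12\int_t^T\cQ(s)(\Delta,\Delta)\,ds+o(\e).$$
By \eqref{close}, replacing $\Delta$ with $\eta$ costs $o(\e)$. This proves
\eqref{exp}.
\end{proof}

Let $\bJ=(J_0,\dots,J_k)$, and let $\bH$ and $\bK$ be the $\R^{1+k}$-valued objects
with $\cH=\lambda\cdot\bH$ and $\KK=\lambda\cdot\bK$. Define
$$\cW=\Big\{\int_t^T\delta\bH^u\,ds+\tfrac12\bN(\delta\sigma^u,\delta\sigma^u)
\Bigm|u\hbox{ is moderate, }\bN\hbox{ is a diagonal of }\bK\Big\}.$$
The second preparation shows that elements of $\cW$ can be superposed, even when they
come from different diagonals. This requires an argument, because spikes at different
times may interact through $\bK$ at the leading order. We remove the interaction by
choosing the times at random.

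\begin{lemma}\label{chatter}
Let \eqref{pq} and {\rm(H1)--(H2)} hold. Let $w_1,\dots,w_N\in\cW$ and $\kappa>0$.
There are $\e\in(0,1)$ and controls $u_\alpha\in\cU$, $\alpha\in[0,1]^N$, such that
$\alpha\mapsto\bJ(u_\alpha)$ is continuous and
$$\Big|\bJ(u_\alpha)-\bJ(\bar u)-\e\sum_{a=1}^N\alpha_aw_a\Big|\le\kappa\e.$$
\end{lemma}

\begin{proof}
{\it Step 1: separation in time.} Let $w_a$ come from the control $v_a$ and the
diagonal $\bN_a$. By \eqref{density}, $w_a$ is the integral over $[t,T]$ of an
integrable function $\psi_a$. Lyapunov's convexity theorem gives disjoint sets
$B_1,\dots,B_N$ covering $[t,T]$ with $\int_{B_a}\psi_a\,ds=w_a/N$. Let $u=v_a$ on
$B_a$. This control is moderate. With $\phi=\delta\bH^u$, $h=\delta\sigma^u$ and
$h_a=\one_{B_a}h$, we have
\begin{equation}\label{wa}
\int_{B_a}\phi\,ds+\tfrac12\bN_a(h_a,h_a)=\frac{w_a}N,\qquad\|\one_Eh\|^2\le K|E|.
\end{equation}
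If $\pi$ refines $\{B_a\}$, then $\bK_\pi(h_a,h_a)$ depends only on the cells in
$B_a$. So we can choose a sequence of such partitions along which
$|\pi|:=\sup_{I\in\pi}|I|\to0$ and $\bK_\pi(h_a,h_a)\to\bN_a(h_a,h_a)$ for every $a$.

{\it Step 2: random labels.} Fix an integer $M\ge2$. Give the cells of $\pi$
independent labels, uniformly distributed in $\{1,\dots,M^2\}$. Let $E_{aj}$ be the
union of the cells in $B_a$ with label $j$. Put $F=\one_{E_{aj}}h$ and
$G=\one_{E_{a'j'}}h$. The mean of $\bK(F,G)$ over the labels is
$$M^{-4}\bK(h_a,h_{a'})
+\delta_{aa'}\big(\delta_{jj'}M^{-2}-M^{-4}\big)\bK_\pi(h_a,h_a).$$
Changing the label of one cell $I$ changes $\bK(F,G)$ by at most
$$|\bK(\one_Ih,G)|+|\bK(F,\one_Ih)|+|\bK(\one_Ih,\one_Ih)|.$$
Since $\|\sum_Ic_I\one_Ih\|^2\le K|\pi|\sum_Ic_I^2$, duality gives
$\sum_I|\bK(\one_Ih,G)|^2\le K|\pi|$, and likewise for $F$. Also
$\sum_I|\bK(\one_Ih,\one_Ih)|^2\le K\sum_I|I|^2\le K|\pi|$. The Efron--Stein
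inequality \cite[Theorem 3.1]{BLuM} bounds the variance of a function of independent
variables by half the sum of the mean square changes caused by resampling one
variable. Applying it to finitely many cells and passing to the limit, we see that the
variance of $\bK(F,G)$ is at most $K|\pi|$. The variances of
$\int_{E_{aj}}\phi\,ds$ and $\int_{E_{aj}}(1+|\phi|)ds$ tend to $0$ as well, because
$\sup_I\int_I(1+|\phi|)ds\to0$.

Consequently, there are a partition and a labelling such that, for all indices,
\begin{equation}\label{paving}
\begin{gathered}
\big|\bK(\one_{E_{aj}}h,\one_{E_{a'j'}}h)
-\delta_{aa'}\delta_{jj'}M^{-2}\bN_a(h_a,h_a)\big|\le KM^{-4},\\
\Big|\int_{E_{aj}}\phi\,ds-M^{-2}\int_{B_a}\phi\,ds\Big|\le M^{-4},\qquad
\int_{E_{aj}}(1+|\phi|)\,ds\le KM^{-2},
\end{gathered}
\end{equation}
with $K$ independent of $M$.

{\it Step 3: the variations.} Write $M\alpha_a=l_a+\theta_a$, with $l_a$ an integer
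and $0\le\theta_a<1$. Set
$$E'=\bigcup_a\bigcup_{j\le l_a}E_{aj},\qquad
E(\alpha)=E'\cup\bigcup_a\big(E_{a,l_a+1}\cap[t,t+\theta_a(T-t)]\big),\qquad
u_\alpha=u^{E(\alpha)}.$$
The set $E(\alpha)$ depends continuously on $\alpha$ in measure. So
$\bJ(u_\alpha)$ is continuous, by Proposition \ref{estimates}. The set $E'$ consists
of at most $NM$ of the sets $E_{aj}$. Thus \eqref{wa} and \eqref{paving} give
$$\int_{E'}\phi\,ds+\tfrac12\bK(\one_{E'}h,\one_{E'}h)
=\sum_a\frac{l_a}{M^2}\frac{w_a}N+O(M^{-2})
=\frac1{NM}\sum_a\alpha_aw_a+O(M^{-2}).$$
Moreover, $|E(\alpha)|=O(M^{-1})$ and
$\int_{E(\alpha)\setminus E'}(1+|\phi|)ds=O(M^{-2})$. Hence replacing $E'$ with
$E(\alpha)$ changes the left-hand side by $O(M^{-3/2})$. By Proposition
\ref{expansion}, the lemma holds with $\e=1/(NM)$ and $M$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $C_0=(-\infty,0]\times\big(C-(J_1(\bar u),\dots,J_k(\bar u))\big)$, and let $D$ be
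the convex hull of $\cW-C_0$. Both $\cW$ and $C_0$ contain $0$. We claim that $0$ is
not an interior point of $D$.

Otherwise, a closed ball $\{|y|\le2\kappa\}$ lies in a simplex with vertices in $D$.
Using barycentric coordinates, we find finitely many $w_a\in\cW$ and $c_a\in C_0$, and
a probability vector $\alpha(y)$ depending continuously on $y$, such that
$y=\sum_a\alpha_a(y)(w_a-c_a)$ on the ball. With $\e$ and $u_\alpha$ from Lemma
\ref{chatter}, the continuous map
$$\Psi(y)=\e^{-1}\big[\bJ(u_{\alpha(y)})-\bJ(\bar u)\big]-\sum_a\alpha_a(y)c_a$$
satisfies $|\Psi(y)-y|\le\kappa$. Let $e_0=(1,0,\dots,0)$. By Brouwer's theorem,
$y\mapsto y-\Psi(y)-\kappa e_0$ has a fixed point in the ball. At that point,
$$\bJ(u_{\alpha(y)})-\bJ(\bar u)=\e\sum_a\alpha_a(y)c_a-\e\kappa e_0
\in C_0-\e\kappa e_0.$$
So $u_{\alpha(y)}$ satisfies the constraint and has a smaller cost than $\bar u$. This
contradiction proves the claim.

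Hence there is $\lambda\ne0$ with $\lambda\cdot(w-c)\ge0$ for all $w\in\cW$ and
$c\in C_0$. Taking $w=0$ gives \eqref{transv}, and taking $c=0$ gives
$\lambda\cdot w\ge0$. By passing to a subnet, every diagonal of
$\KK=\lambda\cdot\bK$ can be written as $\lambda\cdot\bN$ for a diagonal $\bN$ of
$\bK$. Therefore the left-hand side of \eqref{MP} has a nonnegative integral over
every set $B$ for which $u^B$ is moderate. This proves \eqref{MP}. If $k=0$, then
$\lambda_0>0$ and we can normalize it.
\end{proof}

\subsection{A converse and a pointwise form}

We say that $\bar u$ is {\it spike stationary} for $J$ if, for every $u\in\cU$ and
$\e>0$, there is a partition such that $J(u^E)\ge J(\bar u)-\e|E|$ for each subset $E$
of a cell.

\begin{theorem}\label{converse}
Let \eqref{pq} and {\rm(H1)--(H2)} hold for some $\bar u\in\cU$, and fix $\lambda$.
Then \eqref{MP} holds for all diagonals and all $u\in\cU$ if and only if $\bar u$ is
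spike stationary for $J$.
\end{theorem}

\begin{proof}
Split $[t,T]$ into countably many sets $B$ with $u^B$ moderate. Each of the two
properties holds for $u$ exactly when it holds for all these $u^B$, so we may assume
that $u$ is moderate. For a partition with sufficiently small cells, the error in
\eqref{exp} is at most $\e|E|$ on their subsets. Now apply Lemma \ref{diag}(ii) with
$\phi=2\delta\cH^u$ and $h=\delta\sigma^u$.
\end{proof}

Next, we say that {\it the control acts pointwise} if the following hold. The
controls are progressively measurable processes, and $\cU$ is stable under switching
on progressive subsets of $[t,T]\times\Omega$. We have $f=\E\hat f$, where
$\hat f(\cdot\,,\bar X,u)$ is progressively measurable and integrable for each $u$. The
values of $b,\sigma,\hat f$ at $\omega$ depend on the control only through
$u(s,\omega)$. The dependence on the state may still be nonlocal.

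\begin{corollary}\label{pointwise}
In Theorem \ref{main}, suppose that the control acts pointwise. Then there is a
progressively measurable process $P(\cdot)$ of symmetric bilinear forms on
$\R^{n\times d}$, constructed from $\KK$ alone, such that for every $u\in\cU$,
$$Y\cdot\delta b^u+Z\cdot\delta\sigma^u+\delta\hat f^u
+\tfrac12P(\delta\sigma^u,\delta\sigma^u)\ge0,\qquad ds\otimes d\PP\hbox{-a.e.}$$
\end{corollary}

\begin{proof}
Fix a diagonal $\NN$. For a finite partition $\varpi$ of $[t,T]\times\Omega$ into
progressive sets, let
$\NN_\varpi(h,h')=\sum_{\Gamma\in\varpi}\NN(\one_\Gamma h,\one_\Gamma h')$. This is the
average of $\NN(\varsigma h,\varsigma h')$ over all
$\varsigma=\sum_\Gamma\pm\one_\Gamma$, so $\|\NN_\varpi\|\le\|\NN\|$. Let $\MM$ be a
cluster point under refinement. Then $\MM(\one_\Gamma h,\one_{\Gamma^c}h')=0$ for all
progressive $\Gamma$.

For basis elements $e,e'$ of $\R^{n\times d}$, the map
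$\Gamma\mapsto\MM(\one_\Gamma e,e')$ is an absolutely continuous signed measure. Let
$P(e,e')$ be its density. Then $\MM(h,h')=\E\int P(h,h')\,ds$ for processes taking
finitely many values. Inserting the sign of $P(e,e')$ gives
$\E\int|P(e,e')aa'|\,ds\le\|\MM\|\|ae\|\|a'e'\|$ for such scalar processes $a,a'$, and
then for all of them by monotone convergence. So the representation extends to $\sH$.

Put $\phi=Y\cdot\delta b^u+Z\cdot\delta\sigma^u+\delta\hat f^u$ and
$h=\delta\sigma^u$. Let $\varpi$ refine $\{\Gamma,\Gamma^c\}$. For each of its cells
in $\Gamma$, integrate \eqref{MP} for the control equal to $u$ on that cell and to
$\bar u$ elsewhere. The sum of these inequalities is
$\E\int\one_\Gamma\phi\,ds+\frac12\NN_\varpi(\one_\Gamma h,\one_\Gamma h)\ge0$. In the
limit, $\E\int\one_\Gamma[\phi+\frac12P(h,h)]\,ds\ge0$ for all progressive $\Gamma$.
\end{proof}

\begin{remark}
Consider the LQ case with $k=0$. Let the control enter the drift and the diffusion
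through $\cB v$ and $\cD v$, and the running cost through
$\frac12\langle\cR v,v\rangle+\langle\cS\xi+\varrho,v\rangle$. Now $\cN(s)$ is a
bounded self-adjoint operator on $L^2_s$, and \eqref{MP} reads
$$\langle\cR\bar u+\cB^*Y+\cD^*Z+\cS\bar X+\varrho,\,u-\bar u\rangle
+\tfrac12\langle(\cR+\cD^*\cN\cD)(u-\bar u),\,u-\bar u\rangle\ge0.$$
Without control constraints, scaling $u-\bar u$ gives the stationarity condition of
\cite{WYY}, together with the Legendre condition $\cR+\cD^*\cN\cD\ge0$.
\end{remark}

\section{Conditional Mean-Field Control Problems}

We now compute the diagonal for interactions through conditional laws. For
$1\le i\le m$, let $\Pi_i$ be an orthogonal projection of $\R^d$, let $\beta_i(\cdot)$
be a bounded progressively measurable $\R^d$-valued process that does not depend on
the control, and let $\tau_i\ge0$. Consider the observations
\begin{equation}\label{obs}
O_i(r)=\Pi_i\Big(W(r)+\int_0^r\beta_i(\tau)\,d\tau\Big),\qquad
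\cG^i_r=\sigma\big(O_i(\tau):\tau\le(r-\tau_i)^+\big).
\end{equation}
The choice $\Pi_i=0$ gives ordinary laws, and $\beta_i=0$, $\tau_i=0$ gives a common
noise. In general, $O_i$ is a noisy observation of the signal $\beta_i$, received with
delay $\tau_i$. The projections need not commute.

Let $\PP^i_r(\omega,\cdot)$ be a regular conditional probability given $\cG^i_r$, and
put $\Pi_i(r,s)=\one_{\{s<r-\tau_i\}}\Pi_i$. To include the local terms, put
$\PP^0_r(\omega,\cdot)=\delta_\omega$ and $\Pi_0(r,s)=I$. An {\it operator of type
$i$} and a {\it form of type $(i,j)$} at time $r$ are given by matrix kernels as
$$\eta\mapsto\int A(\omega,\omega')\eta(\omega')\,\PP^i_r(\omega,d\omega'),\qquad
(\eta,\eta')\mapsto\E\iint Q(\omega,\omega',\omega'')\eta(\omega')\cdot\eta'(\omega'')
\,\PP^i_r(\omega,d\omega')\,\PP^j_r(\omega,d\omega'').$$
Norms of kernels refer to the measures $\PP(d\omega)\PP^i_r(\omega,d\omega')$ and
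$\PP(d\omega)\PP^i_r(\omega,d\omega')\PP^j_r(\omega,d\omega'')$, all of whose marginals
equal $\PP$. Let $\cC^l(r)\eta$ denote the $l$-th column of $\cC(r)\eta$.

\medskip

{\bf(H3)} We have $q=4$, and
$$\cA(r)=\sum_{i=0}^m\cA_i(r),\quad\cC^l(r)=\sum_{i=0}^m\cC^l_i(r),\quad
\cQ(r)=\sum_{i,j=0}^m\cQ_{ij}(r),\quad g''=\sum_{i,j=0}^mg''_{ij}.$$
The operators $\cA_i(r)$ and $\cC^l_i(r)$ are of type $i$ at time $r$, with uniformly
bounded kernels. The forms $\cQ_{ij}(r)$ and $g''_{ij}$ are of type $(i,j)$ at times
$r$ and $T$. Their kernels are square integrable, with $L^2$-norms that are integrable
in $r$.

\medskip

Hypothesis (H3) holds for the coefficients \eqref{MKV} of Subsection \ref{cases},
with the $\sigma$-fields \eqref{obs}. Indeed, write $\partial_0$ for the derivative in
the state variable and $\partial_i$ for the state component of the Lions derivative in
$\mu_i$. By the chain rule, $\partial_i\phi$ is the kernel of an operator of type $i$.
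The derivative $\partial_i\partial_j\phi$, multiplied by $Y$, $Z$ or $1$, is the kernel
of a form of type $(i,j)$. The only remaining terms come from differentiating
$\partial_i\phi$ in its auxiliary space variable. They are quadratic in
$\eta(\omega')$, and become forms of type $(0,0)$ when $\omega$ is integrated out.

On $n\times d$ matrices, we let operators act column by column, and we sum bilinear
forms over the columns.

\begin{theorem}\label{explicit}
Let \eqref{pq} and {\rm(H1)--(H3)} hold. Then $\KK$ has exactly one diagonal. For
a.e.\ $s$ and every $\R^{n\times d}$-valued $\xi\in L^4_s$, it is given by
\begin{equation}\label{formula}
\begin{aligned}
\cN(s)(\xi,\xi)=\sum_{i,j=0}^m\Big[\,&g''_{ij}\big(\Xi(T)\Pi_i(T,s),\,
\Xi(T)\Pi_j(T,s)\big)\\
&+\int_s^T\cQ_{ij}(r)\big(\Xi(r)\Pi_i(r,s),\,\Xi(r)\Pi_j(r,s)\big)\,dr\Big],
\end{aligned}
\end{equation}
where $\Xi(s)=\xi$ and
\begin{equation}\label{tangent}
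d\Xi(r)=\sum_{i=0}^m\cA_i(r)\Xi(r)\Pi_i(r,s)\,dr
+\sum_{i=0}^m\sum_{l=1}^d\cC^l_i(r)\Xi(r)\Pi_i(r,s)\,dW_l(r),\qquad r\in[s,T].
\end{equation}
\end{theorem}

In words, each conditional law reacts only to that part of a spike which its observer
has seen. To prove this, fix $s\in(t,T)$ and sets $E_\nu$ of positive measure that
{\it shrink to $s$}, in the sense that $\sup_{r\in E_\nu}|r-s|\to0$. Put
$$\zeta_\nu=|E_\nu|^{-1/2}\int_{E_\nu}dW,$$
which is a standard Gaussian vector.

\begin{lemma}\label{symbol}
Let $r>s$, with $r\ne s+\tau_i$ for all $i$, and let the random matrix $\Xi$ have
moments of all orders. At time $r$, let $\cA_i$ be an operator of type $i$ with bounded
kernel, and let $\cQ_{ij}$ be a form of type $(i,j)$ with square integrable kernel.
Then
$$\big\|\cA_i(\Xi\zeta_\nu)-(\cA_i\Xi)\Pi_i(r,s)\zeta_\nu\big\|_2\to0,\qquad
\cQ_{ij}(\Xi\zeta_\nu,\Xi\zeta_\nu)\to
\cQ_{ij}\big(\Xi\Pi_i(r,s),\Xi\Pi_j(r,s)\big).$$
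\end{lemma}

\begin{proof}
The functions $|E_\nu|^{-1/2}\one_{E_\nu}$ tend weakly to $0$ in $L^2(0,T)$. The
entries of $\zeta_\nu$ and of $\zeta_\nu\zeta_\nu^\top-I$ are single and double Wiener
integrals of these functions and of their tensor squares. Hence
\begin{equation}\label{weak}
\zeta_\nu\to0,\qquad\zeta_\nu\zeta_\nu^\top\to I,\qquad\hbox{weakly in }L^2(\Omega).
\end{equation}
We claim that for $i\ge1$ and any scalar $\xi$ with all moments,
\begin{equation}\label{cond}
\E[\xi\zeta_\nu|\cG^i_r]-\E[\xi|\cG^i_r]\,\Pi_i(r,s)\zeta_\nu\to0
\qquad\hbox{in every }L^\rho,\ \rho<\infty.
\end{equation}
The sequence is bounded in every $L^\rho$, so convergence in probability is enough. By
Girsanov's theorem, $\widetilde W=W+\int\beta_i\,d\tau$ is a Brownian motion under an
equivalent measure $\QQ$, and $\Lambda=d\PP/d\QQ$ has all moments. Define
$\widetilde\zeta_\nu$ from $\widetilde W$. Since
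$|\widetilde\zeta_\nu-\zeta_\nu|\le K|E_\nu|^{1/2}$, we may use it in place of
$\zeta_\nu$.

Write $\cG=\cG^i_r$. Let $\cG'$ be generated by $(I-\Pi_i)\widetilde W$ and by the
increments of $\widetilde W$ after time $(r-\tau_i)^+$. Under $\QQ$, these two
$\sigma$-fields are independent. For large $\nu$, the vector
$\Pi_i(r,s)\widetilde\zeta_\nu$ is $\cG$-measurable, and
$\chi_\nu=(I-\Pi_i(r,s))\widetilde\zeta_\nu$ is $\cG'$-measurable. Thus the expression
to be estimated is
$$\E[\xi\chi_\nu|\cG]=\frac{\E^\QQ[F\chi_\nu|\cG]}{\E^\QQ[\Lambda|\cG]},\qquad
F=\E^\QQ[\Lambda\xi\,|\,\cG\vee\cG'].$$
If $F=F_1F_2$, with bounded factors measurable for $\cG$ and $\cG'$, the numerator is
$F_1\E^\QQ[F_2\chi_\nu]$. This tends to $0$ by \eqref{weak} for $\widetilde W$. Sums
of such products are dense in $L^2(\cG\vee\cG',\QQ)$, so the numerator tends to $0$ in
$L^1(\QQ)$ in general. This proves \eqref{cond}.

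Suppose that the kernels are finite sums of products of bounded functions of one
variable. Then the first assertion follows from \eqref{cond}, and is trivial for
$i=0$. The second follows from \eqref{cond} and \eqref{weak}. General kernels can be
approximated by such sums, in $L^8$ for the operator and in $L^2$ for the form. By
H\"older's inequality, the errors are small uniformly in $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
Operators with bounded kernels are bounded on every $L^\rho$. So the estimate
\eqref{linest} holds for \eqref{var} and \eqref{tangent} with any $\rho\ge2$, and the
right-hand side of \eqref{formula} is a bounded quadratic form on $L^4_s$.

Let $h(r)=\E[\xi_0|\cF_r]$ with $\xi_0$ bounded. Fix $s\in(t,T)$ different from all
$T-\tau_i$. Let $\Xi$ solve \eqref{tangent} with $\Xi(s)=h(s)$, and let $V(s)$ be the
corresponding right-hand side of \eqref{formula}. We show that
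\begin{equation}\label{limit}
|E_\nu|^{-1}\KK(\one_{E_\nu}h,\one_{E_\nu}h)\to V(s)
\end{equation}
whenever $E_\nu$ shrinks to $s$. Let $[s_\nu^-,s_\nu^+]$ be the smallest closed
interval containing $E_\nu$ and $s$. The processes
$\eta_\nu=|E_\nu|^{-1/2}\eta^{\one_{E_\nu}h}$ vanish before $s_\nu^-$ and are bounded
in every $L^\rho$. By \eqref{var} and the $L^4$-continuity of $h$ and $\Xi$, each of
$$\eta_\nu(s_\nu^+),\qquad|E_\nu|^{-1/2}\int_{E_\nu}h\,dW,\qquad
h(s_\nu^-)\zeta_\nu,\qquad\Xi(s_\nu^+)\zeta_\nu$$
differs from the next by $o(1)$ in $L^2$.

The vector $\zeta_\nu$ is $\cF_{s_\nu^+}$-measurable. Hence on $[s_\nu^+,T]$ the
process $\Xi\zeta_\nu$ solves the same homogeneous equation as $\eta_\nu$, up to the
drift error
$$\sum_i\big[(\cA_i(r)\Xi(r))\Pi_i(r,s)\zeta_\nu-\cA_i(r)(\Xi(r)\zeta_\nu)\big]$$
and similar diffusion errors. In $L^2(\Omega)$, these errors are bounded, and they tend
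to $0$ for a.e.\ $r$ by Lemma \ref{symbol}. By \eqref{linest},
$\eta_\nu(r)-\Xi(r)\zeta_\nu\to0$ in $L^2$ for every $r>s$, and hence in $L^4$. The
second part of Lemma \ref{symbol} and dominated convergence now give \eqref{limit}.

Let $\NN$ be any diagonal and $B$ a set of times. Choose partitions $\pi_\nu$ that
refine $\{B,B^c\}$, have cells of diameter at most $1/\nu$, and satisfy
$\KK_{\pi_\nu}(\one_Bh,\one_Bh)\to\NN(\one_Bh,\one_Bh)$. The functions
$\sum_{I\in\pi_\nu}|I|^{-1}\KK(\one_Ih,\one_Ih)\one_I$ are uniformly bounded, and they
converge a.e.\ to $V$ by \eqref{limit}. Integrating over $B$ gives
$\NN(\one_Bh,\one_Bh)=\int_BV\,ds$. Thus $\cN(s)(h(s),h(s))=V(s)$ a.e. Finally, let
$\xi_0$ run through a countable dense subset of $L^4_T$ consisting of bounded
variables. The corresponding $h(s)$ are dense in $L^4_s$, and \eqref{formula} follows.
\end{proof}

\begin{remark}
Suppose that there is one observation, with projection $\Pi$ and no delay. Then
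$\Xi(I-\Pi)$ solves the equation with the local coefficients $\cA_0,\cC_0^l$, while
$\Xi\Pi$ solves the full linearized equation. Therefore
$$\cN(s)(\xi,\xi)=\cP_0(s)\big(\xi(I-\Pi),\xi(I-\Pi)\big)+\cP(s)(\xi\Pi,\xi\Pi).$$
Here $\cP(s)$ is obtained by evaluating $g''+\int_s^T\cQ\,dr$ along the homogeneous
linearized equation started at time $s$. The form $\cP_0(s)$ is obtained in the same
way from the terms with index $0$ only, and is represented by the solution of Peng's
second order adjoint equation for these terms. When $\Pi=0$, only $\cP_0$ remains. This
explains why a matrix-valued equation is enough in \cite{BDL,BLM}, whereas a further
adjoint is used for common noise in \cite{SS2}.
\end{remark}

\begin{example}
With a delay, the diagonal need not be either of these two forms. Let $n=d=1$, let
$a,\bar a$ be constants, and take
$$dX(r)=\big(aX(r)+\bar a\,\E[X(r)|\cF_{(r-\tau)^+}]\big)dr+u(r)\,dW(r),\qquad
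g(\xi)=\tfrac12\E\xi^2,$$
with $f$ independent of the state. Then \eqref{formula} gives
$\cN(s)(\xi,\xi)=e^{2a(T-s)+2\bar a(T-s-\tau)^+}\E\xi^2$. On the other hand,
$\cP_0(s)(1,1)=e^{2a(T-s)}$ and $\cP(s)(1,1)=e^{2(a+\bar a)(T-s)}$.
\end{example}

\section{Two Counterexamples}

In this section $t=0$, $d=1$, $n=2$ and $k=0$. The first example is a problem with a
quadratic terminal cost and one conditional expectation. It shows that the family of
diagonals cannot be replaced with one adjoint process.

\begin{example}\label{ex1}
Let $T=1$. For $j\ge1$, let $D_j\subset L^2(0,1)$ be the space of functions of the
first $j$ binary digits that have mean zero given the first $j-1$ digits. Let
$\mathsf P$ be the projection onto the closed span of the $D_j$ with $j$ even. Let
$\cG$ be generated by the Wiener integrals of functions in this span, so that
$\E[\int\chi\,dW|\cG]=\int\mathsf P\chi\,dW$ for $\chi\in L^2(0,1)$. Take
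$$dX=u\,dW,\quad X(0)=0,\qquad
g(\xi)=\big\|\E[\xi_1|\cG]\big\|_2^2+\big\|\xi_2-\E[\xi_2|\cG]\big\|_2^2.$$
Fix a nonzero $v\in\R^2$ and a bounded function $c(\cdot)$. The controls are the
deterministic functions $v\one_E$, with running cost $c\one_E$. The hypotheses hold with
$q=p=2$. At $\bar u=0$ we have $Y=Z=0$, and $\KK$ does not depend on $v$ or $c$. With
$\theta_E=\|\mathsf P\one_E\|^2/|E|\in[0,1]$,
\begin{equation}\label{ex1J}
J(v\one_E)=\int_Ec\,ds+\tfrac12\KK(v\one_E,v\one_E),\qquad
\tfrac12\KK(v\one_E,v\one_E)=|E|\big(\theta_Ev_1^2+(1-\theta_E)v_2^2\big).
\end{equation}

Every set $B$ of positive measure has subsets with $\theta_E$ arbitrarily close to
$1$, and subsets with $\theta_E$ arbitrarily close to $0$. To see this, partition
$[0,1]$ according to the first $\nu$ digits and $\nu$ further digits, all with even
indices. For a cell $I$, the conditional mean of $\one_I$ given the first $\nu$ digits
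has squared norm $2^{-\nu}|I|$. The rest of $\one_I$ lies in the spaces $D_j$ belonging
to the further digits. So $\theta_I\ge1-2^{-\nu}$. The conditional means of $\one_B$
on these partitions converge to $\one_B$ in $L^2$. Hence there are cells $I_\nu$ with
$|I_\nu\setminus B|/|I_\nu|\to0$, and then $\theta_{I_\nu\cap B}\to1$. With odd indices
we get the limit $0$.

By exhaustion and compactness, $\KK$ has a diagonal with
$\frac12\cN(s)(v,v)=v_1^2$, and another with $\frac12\cN(s)(v,v)=v_2^2$. By Theorem
\ref{main}, optimality of $\bar u=0$ requires
\begin{equation}\label{min}
c(s)+\min\{v_1^2,v_2^2\}\ge0,\qquad\hbox{a.e. }s.
\end{equation}
By \eqref{ex1J}, this condition is also sufficient for optimality. The function
$\min\{v_1^2,v_2^2\}$ violates the parallelogram law at $(1,0)$ and $(0,1)$. Therefore
no single process of bilinear forms makes \eqref{MP} equivalent to \eqref{min} for all
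$v$ and $c(\cdot)$.
\end{example}

The second example has a linear state equation of the kind studied in \cite{WYY} and
a smooth classical cost. Here the maximum principle is false.

\begin{example}\label{ex2}
Let $T=2$. Since $\cF_1$ has no atoms, there is an $\cF_1$-measurable map
$\vartheta:\Omega\to[0,1]\times\Omega$ with law $ds\otimes d\PP$. For a scalar
$\xi=\E\xi+\int_0^2z\,dW$ in $L^2_2$, put $\cT\xi=z\circ\vartheta$. Then $\cT$ is a
linear contraction from $L^2_2$ to $L^2_1$. Consider
$$dX_1=\one_{[0,1]}(s)\,u\,dW,\qquad dX_2=\one_{(1,2]}(s)\,\cT X_1\,ds,\qquad X(0)=0,
\qquad J(u)=\E\,\phi(X_2(2)),$$
over all progressively measurable controls with values in $\{0,1\}$. Here
$\phi\in C_c^\infty(\R)$ satisfies $\phi(0)=\phi'(0)=0$ and $\phi''(0)<0<\phi(1)$.

We have $X_2(2)=u\circ\vartheta$, so $J(u)=\phi(1)\,\E\int_0^1u\,ds$ and $\bar u=0$ is
optimal. Along it, $Y=Z=0$ and $\delta\cH^u=0$. For $u\equiv1$, $h=\delta\sigma^u$ and
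$E\subseteq[0,1]$,
$$\KK(\one_Eh,\one_Eh)=\phi''(0)\Big\|\cT\int_EdW\Big\|_2^2=\phi''(0)|E|.$$
Thus for every diagonal, the left-hand side of \eqref{MP} equals
$\frac12\phi''(0)<0$ a.e.\ on $[0,1]$.

With $q=2$ and any $p>2$, the only hypothesis that fails is the boundedness of $\cT$ on
$L^p$. This operator turns a small Gaussian perturbation into a perturbation of size
one on a rare event, which the second derivative of the cost does not see.
\end{example}

\section{Conclusion}

Under (H1)--(H2) and \eqref{pq}, the maximum principle holds for operator coefficients
once the second order adjoint process is replaced with the diagonals of the second
variation. For the observations \eqref{obs}, and under (H3), the diagonal is unique and
is obtained from the linear equation \eqref{tangent}. We have not treated observations
that depend on the control, or infinitely many constraints, such as a prescribed
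terminal law.

\begin{thebibliography}{99}

\bibitem{ABC} B.~Acciaio, J.~Backhoff-Veraguas and R.~Carmona, {\it Extended mean
field control problems: stochastic maximum principle and transport perspective},
SIAM J. Control Optim., 57 (2019), 3666--3693.

\bibitem{AD} D.~Andersson and B.~Djehiche, {\it A maximum principle for SDEs of
mean-field type}, Appl. Math. Optim., 63 (2011), 341--356.

\bibitem{BLuM} S.~Boucheron, G.~Lugosi and P.~Massart, {\it Concentration
Inequalities}, Oxford University Press, 2013.

\bibitem{BDL} R.~Buckdahn, B.~Djehiche and J.~Li, {\it A general stochastic maximum
principle for SDEs of mean-field type}, Appl. Math. Optim., 64 (2011), 197--216.

\bibitem{BLM} R.~Buckdahn, J.~Li and J.~Ma, {\it A stochastic maximum principle for
general mean-field systems}, Appl. Math. Optim., 74 (2016), 507--534.

\bibitem{CD} R.~Carmona and F.~Delarue, {\it Probabilistic Theory of Mean Field Games
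with Applications I}, Springer, 2018.

\bibitem{DM} K.~Du and Q.~Meng, {\it A maximum principle for optimal control of
stochastic evolution equations}, SIAM J. Control Optim., 51 (2013), 4343--4362.

\bibitem{FHT} M.~Fuhrman, Y.~Hu and G.~Tessitore, {\it Stochastic maximum principle
for optimal control of SPDEs}, Appl. Math. Optim., 68 (2013), 181--217.

\bibitem{Halkin} H.~Halkin, {\it On the necessary condition for optimal control of
nonlinear systems}, J. Analyse Math., 12 (1964), 1--82.

\bibitem{JM} J.-L.~Journ\'e and P.-A.~Meyer, {\it Une martingale d'op\'erateurs
born\'es, non repr\'esentable en int\'egrale stochastique}, S\'eminaire de
Probabilit\'es XX, Lecture Notes in Math. 1204, Springer, 1986, 313--316.

\bibitem{KS} R.~V.~Kadison and I.~M.~Singer, {\it Extensions of pure states},
Amer. J. Math., 81 (1959), 383--400.

\bibitem{LLM} J.~Li, H.~Liang and C.~Mi, {\it A stochastic maximum principle for
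partially observed general mean-field control problems with only weak solution},
Stochastic Process. Appl., 165 (2023), 397--439.

\bibitem{LZ} Q.~L\"u and X.~Zhang, {\it General Pontryagin-Type Stochastic Maximum
Principle and Backward Stochastic Evolution Equations in Infinite Dimensions},
Springer, 2014.

\bibitem{MY} L.~Mou and J.~Yong, {\it A variational formula for stochastic controls
and some applications}, Pure Appl. Math. Q., 3 (2007), 539--567.

\bibitem{Peng} S.~Peng, {\it A general stochastic maximum principle for optimal
control problems}, SIAM J. Control Optim., 28 (1990), 966--979.

\bibitem{SS1} J.~B.~Spille and W.~Stannat, {\it A novel approach to Peng's maximum
principle for McKean--Vlasov stochastic differential equations}, arXiv:2602.12006.

\bibitem{SS2} J.~B.~Spille and W.~Stannat, {\it Peng's maximum principle for
McKean--Vlasov stochastic differential equations with common noise},
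arXiv:2606.06193.

\bibitem{WY} Q.~Wei and J.~Yong, {\it Mean-field stochastic linear-quadratic control
problems with random coefficients: an operator-theoretic Lyapunov--Riccati
framework}, arXiv:2612.20399.

\bibitem{WYY} Q.~Wei, J.~Yong and Z.~Yu, {\it Linear quadratic stochastic optimal
control problems with operator coefficients: open-loop solutions}, ESAIM Control
Optim. Calc. Var., 25 (2019), Paper No. 17.

\end{thebibliography}

\end{document}
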